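\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pa}{\mathrm{Pa}}

\title{A Short Proof of Identifiability for Latent Hierarchical Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about a causal model with latent variables is whether the measured variables determine its graph. Prashant, Ng, Zhang and Huang answered it for layered graphs in which every latent variable has two pure children: the sizes of the smallest latent d-separators between measured sets determine the graph. We give a short, self-contained proof of their theorem under the same hypotheses. It rests on one counting lemma, which follows from the definition of d-separation and holds in every layer. Two applications of the lemma find the next layer and its edges. The proof uses at most $n^2+n$ queries for $n$ measured variables, whereas the original searches over all subsets. It also applies directly to the Jacobian ranks of conditional expectations.
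\end{abstract}

\section{Introduction}

In a latent hierarchical causal model, only the bottom of the graph is measured. A latent variable may have no measured child, and two variables may be joined by several paths. Even the number of latent variables has to be inferred.

\citet{prashant} study such models with non-linear mechanisms. Their main result (their Theorem~3) concerns the function $r(S,T)$, the least number of latent variables that d-separate two measured sets $S$ and $T$. It states that $r$ determines the graph, provided that the graph is layered and each latent variable has two pure children.

Their proof, the only one we know, has several parts. Three lemmas treat measured variables with one parent, several parents and no parent. The first two quantify over families of subsets and are applied by exhaustive search. A separate theorem transfers separator sizes from latent variables to their measured descendants. The bottom layer is then deleted, and the argument is repeated on the smaller graph.

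We avoid most of this by never computing a separator size exactly. For a set $A$ within one layer, we ask only whether fewer than $|A|$ latent variables can separate its measured representatives from those of the rest of the layer. The answer is yes if $A$ has fewer than $|A|$ parents, and no if the members of $A$ can be assigned distinct parents. These two cases cover every question we need to ask.

This paper makes two contributions.
\begin{enumerate}
\item We prove the identifiability theorem at full strength from this single observation (Lemma~\ref{lem} and Theorem~\ref{thm:main}). The complete proof is in Appendices~\ref{app:lem} and~\ref{app:main}. It needs no transfer theorem, no reduced graph, no search over subsets and no outside result.
\item We show that the same argument recovers the graph from the measured distribution (Theorem~\ref{thm:dist}), without requiring Jacobian ranks to equal separator sizes.
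\end{enumerate}

\section{Related Work}

\paragraph{Latent Hierarchical Models:}
In linear models, ranks of cross-covariance matrices reveal latent structure \citep{silva,huang,dong}, and \citet{sullivant} characterize these ranks by trek separation. We take from \citet{huang} and \citet{prashant} the ideas of working upward and of letting pure descendants stand in for latent variables. For non-linear models, \citet{kong} assume that the latent variables are functions of the measured ones, \citet{prashant} use Jacobians of conditional expectations, and \citet{li} use cross-Hessians of the log-density. \citet{li} also bound separators from below by paths through two pure children, as we do.

\paragraph{Models with One Latent Layer:}
The closest argument to ours is that of \citet{gu}, who identifies a discrete model with one latent layer and two pure children per latent variable from the ranks of tensor unfoldings. Our two reconstruction rules test pairs to find pure children and then exchange one pure child to find the other edges. They are graphical counterparts of Gu's rank tests, and we do not claim them as new. Pairwise detection of pure variables also appears in linear factor analysis \citep{bing}. These results concern neither d-separator sizes nor higher latent layers. What we add is Lemma~\ref{lem}, which justifies both rules in every layer by a short argument about paths.

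\paragraph{Matchings:}
The subsets of a layer that can be assigned distinct parents are the independent sets of a fundamental transversal matroid \citep[see][]{bonin}. In that language, the two rules read off parallel classes and fundamental circuits. \citet{dai} use related combinatorial ranks for linear non-Gaussian models. Our proof needs no matroid theory and no matching theorem.

\section{Non-linear Latent Hierarchical Causal Models}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,
 obs/.style={circle,draw,inner sep=0pt,minimum size=6.5mm,font=\small},
 lat/.style={obs,fill=gray!30}]
\node[lat] (p) at (4,2.4) {$p$};
\node[lat] (q) at (8,2.4) {$q$};
\foreach \i in {1,...,5} \node[lat] (z\i) at (2*\i,1.2) {$z_{\i}$};
\foreach \i in {1,...,10} \node[obs] (x\i) at (\i+0.5,0) {$x_{\i}$};
\foreach \i in {1,2,3} \draw[->] (p) -- (z\i);
\foreach \i in {3,4,5} \draw[->] (q) -- (z\i);
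\foreach \i/\k in {1/1,1/2,2/3,2/4,3/5,3/6,4/7,4/8,5/9,5/10} \draw[->] (z\i) -- (x\k);
\end{tikzpicture}
\caption{A graph with two latent layers, drawn in gray. The variable $z_3$ has two parents.}
\label{fig}
\end{figure}

Let $\G$ be a finite directed acyclic graph on latent variables $\Z$ and measured variables $\X$, where $|\X|=n$ and measured variables have no children. Each variable is generated as
\[
v=f_v(\Pa(v),\varepsilon_v),
\]
where $\Pa(v)$ is its set of parents and the noise terms are independent. We want to recover the adjacency matrix $M$ of $\G$, apart from the names of the latent variables.

\begin{definition}[Pure Child]
A variable $v$ is a pure child of $p$ if $\Pa(v)=\{p\}$.
\end{definition}

\begin{condition}\label{cond:graph}
(i) Every latent variable has at least two pure children. (ii) The variables are partitioned into layers $\Z^0=\X,\Z^1,\Z^2,\dots$, and every edge goes from some $\Z^{l+1}$ to $\Z^l$.
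\end{condition}

This is Condition~1 of \citet{prashant}, with part (ii) in the block form that they adopt in their equation~(2). Appendix~\ref{app:disc} derives that form from their formulation by path lengths. Any layer, including $\X$, may contain variables with no parent or with many.

\begin{definition}[Separator Size]
A set $W$ blocks a path if the path has a non-collider in $W$, or has a collider that is not in $W$ and has no descendant in $W$. It d-separates $S$ from $T$ if it blocks every path between them. For disjoint $S,T\subseteq\X$, let $r(S,T)$ be the least size of a set $W\subseteq\Z$ that d-separates $S$ from $T$.
\end{definition}

The set $W=\Z^1$ always qualifies, so $r$ is finite. Also $r(S,\emptyset)=0$.

\textbf{Additional Notation:} For a set $A$ of variables, $\Pa(A)=\bigcup_{a\in A}\Pa(a)$. Every variable counts as its own ancestor.

\section{Identifiability Theory}\label{sec:theory}

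\paragraph{Intuition:}
The parents of a set $A$ cut it off from the rest of its layer, so a set with few parents is cheap to separate. If instead each member of $A$ has a parent of its own, then each of these parents has a spare pure child outside $A$. This gives $|A|$ disjoint paths out of $A$, and a separator must meet them all.

\medskip
To express this through measured variables, fix a layer $\Z^l$. From each $v\in\Z^l$, pass repeatedly to a pure child until a measured variable $x(v)$ is reached. Call this directed path the \emph{chain} $C_v$. Any choice of pure children will do, and $x(v)=v$ when $l=0$. Write $x(A)=\{x(a):a\in A\}$.

\begin{definition}[Full Set]\label{def:full}
A set $A\subseteq\Z^l$ is full if $r\big(x(A),\,x(\Z^l\setminus A)\big)\ge|A|$.
\end{definition}

\begin{lemma}\label{lem}
Let $\G$ satisfy Condition~\ref{cond:graph}, and let $A\subseteq\Z^l$.
\begin{enumerate}
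\item[(a)] If $|\Pa(A)|<|A|$, then $A$ is not full.
\item[(b)] If there are pairwise distinct parents $p_a\in\Pa(a)$, $a\in A$, then $A$ is full.
\end{enumerate}
\end{lemma}

\textbf{Discussion:} Take $l=1$ in Figure~\ref{fig}. Every singleton is full, and the only pairs that are not full are $\{z_1,z_2\}$ and $\{z_4,z_5\}$. This reveals $p$ and $q$. Now start from $\{z_1,z_4\}$, which holds one pure child of each. Replacing either member by $z_3$ leaves the set full, so $z_3$ is a child of both. The same two steps work in general.

\begin{theorem}[Theorem 3 of \citealp{prashant}]\label{thm:main}
Let $\G$ satisfy Condition~\ref{cond:graph}. Then the function $r$ determines $M$ up to a permutation of the latent variables.
\end{theorem}

Neither the number of latent variables nor the number of layers is assumed known. The proof reads at most $n^2+n$ values of $r$.

\medskip
\citet{prashant} connect $r$ to the distribution $P$ of the measured variables through Jacobian ranks. Our argument covers this step too, although Theorem~\ref{thm:main} does not depend on it. So that $P$ determines the Jacobians, assume that it has a density that is positive on an open set $\Omega$ of probability one. For disjoint measured sets $S,T$ with value vectors $s,t$, put $f(s)=\mathbb{E}[t\mid s]$. Let $j(S,T)$ be the largest rank of the Jacobian $J_f$ on the projection $\Omega_S$ of $\Omega$, with $j(S,\emptyset)=0$.

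\begin{condition}[Faithfulness]\label{cond:faith}
Every bound $j(S,T)\le k$ that holds in $P$ holds in all non-degenerate linear Gaussian models on $\G$.
\end{condition}

\begin{condition}[Differentiability]\label{cond:diff}
(i) Each such $f$ is $C^1$. (ii) For each measured set $S$ and latent set $W$, the conditional law of $W$ given $s$ depends on $s$ only through $g(s)$, for some $C^1$ map $g:\mathbb{R}^{|S|}\to\mathbb{R}^{|W|}$.
\end{condition}

Condition~\ref{cond:diff} is that of \citet{prashant}. Condition~\ref{cond:faith} is implied by theirs, which requires the bound in all structural equation models on $\G$.

\begin{theorem}\label{thm:dist}
Let $P$ have a density as above. Under Conditions~\ref{cond:graph}--\ref{cond:diff}, $P$ determines $M$ up to a permutation of the latent variables.
\end{theorem}

\section{Conclusion}

The identifiability of layered models with two pure children reduces to two facts: the parents of a set separate it from the rest of its layer, and distinct parents give disjoint paths. The reconstruction uses $r$ only through Lemma~\ref{lem}, so any statistic that satisfies the lemma identifies the graph. We have not treated edges that skip layers, measured variables with children, or estimation from finite samples.

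\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem}}\label{app:lem}

\begin{proof}
Each vertex of $C_v$ below $v$ has its predecessor on the chain as its only parent. Hence the ancestors of $x(v)$ in layers $0,\dots,l$ are exactly the vertices of $C_v$. In particular the chains are disjoint: if $C_u$ meets $C_v$, then $u$ is an ancestor of $x(v)$ in layer $l$, so $u=v$.

(a) We show that $\Pa(A)$ blocks every path from $x(a)$ to $x(b)$ with $a\in A$ and $b\in\Z^l\setminus A$. Consider the first step of the path from a vertex $w\in C_a$ to a vertex $w'\notin C_a$.

If $w\leftarrow w'$, then $w=a$, so $w'$ is a non-collider in $\Pa(A)$.

If $w\to w'$, follow the path for as long as its edges point forward. Since $w\notin C_b$, it is not an ancestor of $x(b)$, so we stop at a collider. This collider and its descendants lie below layer $l$, and hence outside $\Pa(A)\subseteq\Z^{l+1}$.

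(b) A member $c\neq a$ of $A$ has the parent $p_c\ne p_a$, so it is not a pure child of $p_a$. As $p_a$ has two pure children, it has a pure child $a'\notin A$. The variables $a'$ are distinct because their only parents are distinct. Therefore the $|A|$ paths
\begin{equation}\label{eq:paths}
x(a)\leftarrow\cdots\leftarrow a\leftarrow p_a\to a'\to\cdots\to x(a'),\qquad a\in A,
\end{equation}
which run along the chains, are vertex-disjoint. They join $x(A)$ to $x(\Z^l\setminus A)$ and have no colliders, so a d-separating set contains a vertex of each.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Suppose that the graph on layers $0,\dots,l$ is known up to the names of its latent variables, as it is for $l=0$. This part contains all parents of the variables below layer $l$. We can therefore choose the chains, and $r$ then tells us which subsets of $\Z^l$ are full. We recover $\Z^{l+1}$ and its edges into $\Z^l$.

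\textbf{Variables:} \emph{Distinct $u,v\in\Z^l$ are pure children of the same variable if and only if $\{u\}$ and $\{v\}$ are full and $\{u,v\}$ is not.}

Indeed, by Lemma~\ref{lem}, a singleton is full exactly when its member has a parent. If $u$ and $v$ both have parents, then either $\Pa(u)=\Pa(v)=\{p\}$ for some $p$ and (a) applies, or they can be assigned distinct parents and (b) applies.

Every $p\in\Z^{l+1}$ has at least two pure children, so this rule yields one group of pure children for each $p$, and thus identifies $\Z^{l+1}$. If there is no group, then $\Z^{l+1}$ and all higher layers are empty, and we are done. Otherwise pick one pure child $b_p$ of each $p$, and let $B=\{b_p:p\in\Z^{l+1}\}$. The parents of the members of $B$ are known.

\textbf{Edges:} \emph{For $v\in\Z^l\setminus B$, there is an edge $p\to v$ if and only if $(B\setminus\{b_p\})\cup\{v\}$ is full.}

Indeed, if $p\to v$, assign $p$ to $v$ and $q$ to each remaining $b_q$, and apply (b). Otherwise the set has $|\Z^{l+1}|$ members and all its parents lie in $\Z^{l+1}\setminus\{p\}$, so (a) applies.

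The graph on layers $0,\dots,l+1$ is now known, and the theorem follows by induction.
\end{proof}

\textbf{Number of Queries:} Put $n_l=|\Z^l|$, so that $n_l\le n/2^l$ by Condition~\ref{cond:graph}. Layer $l$ takes $n_l+\binom{n_l}{2}+n_{l+1}(n_l-n_{l+1})\le\frac34n_l^2+\frac12n_l$ queries. The sum over $l$ is at most $n^2+n$.

\subsection{Proof of Theorem~\ref{thm:dist}}

\begin{proof}
It suffices to prove Lemma~\ref{lem} with $j$ in place of $r$ in Definition~\ref{def:full}, since Appendix~\ref{app:main} then applies unchanged. Put $S=x(A)$ and $T=x(\Z^l\setminus A)$.

(a) We showed that $W=\Pa(A)$ d-separates $S$ from $T$. In a structural equation model with independent noise, d-separation implies conditional independence. By Condition~\ref{cond:diff}(ii), there is thus a function $h$ with
\[
f(s)=\mathbb{E}\big[\mathbb{E}[t\mid W]\,\big|\,s\big]=h(g(s))\quad\text{for almost every }s\in\Omega_S.
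\]
We claim that $j(S,T)\le|W|$. As $h$ need not be differentiable, we do not use the chain rule. Suppose that the open set $U\subseteq\Omega_S$ where $\operatorname{rank}J_f>|W|$ is non-empty. Choose a point where $\operatorname{rank}J_g$ attains its maximum $k\le|W|$ over $U$. This rank is constant near the point. By the constant rank theorem, there are $C^1$ coordinates on a box in $U$ in which $g$ depends only on the first $k$ coordinates. On the box, $f$ agrees almost everywhere with a function of those $k$ coordinates, and by continuity it depends only on them. Hence $\operatorname{rank}J_f\le k$ there, a contradiction.

(b) Take the linear model on $\G$ with standard Gaussian noise, weight $1$ on the edges of the paths~\eqref{eq:paths}, and weight $\delta$ on all other edges. At $\delta=0$, the matrix $\big(\operatorname{Cov}(x(a'),x(c))\big)_{a,c\in A}$ is the identity. It remains invertible for small $\delta\neq0$. It is a submatrix of the cross-covariance $\Sigma_{TS}$, so the Jacobian $\Sigma_{TS}\Sigma_{SS}^{-1}$ of this model has rank $|A|$. By Condition~\ref{cond:faith}, $j(S,T)\ge|A|$ in $P$.
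\end{proof}

\section{Discussion of the Conditions and the Original Argument}\label{app:disc}

\paragraph{Layers:}
\citet{prashant} first state Condition~\ref{cond:graph}(ii) by requiring each latent $v$ to have the same directed distance $\ell(v)$ to all its measured descendants. Put $\ell=0$ on $\X$. Given an edge $u\to v$, follow pure children from $v$ down to a measured variable $x$. Every directed path from $u$ to $x$ ends with this chain, so the distance from $u$ to $x$ is $1+\ell(v)$. Hence $\ell(u)=\ell(v)+1$, and the level sets of $\ell$ are the required layers.

\paragraph{Deleting a Layer:}
Suppose that $\X$ is deleted and $\Z^1$ is treated as measured. The function $r$ of the smaller graph is not obtained simply by substituting pure children. In Figure~\ref{fig}, separating $z_3$ from the rest of $\Z^1$ takes both $p$ and $q$, while $z_3$ alone separates $\{x_5,x_6\}$ from the other measured variables. A recursion on the smaller graph has to account for this difference. Lemma~\ref{lem} is stated in the original graph, so the issue does not arise.

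\paragraph{Ranks and Separators:}
Theorem~1 of \citet{prashant} equates $j(S,T)$ with $r(S,T)$ when either is smaller than both $|S|$ and $|T|$. We avoid this identity because it can fail even for generic linear Gaussian models. Take four latent roots $p_1,p_2,q_1,q_2$, each with two measured pure children. Add measured variables $c$ and $d$ with $\Pa(c)=\{p_1,p_2\}$ and $\Pa(d)=\{q_1,q_2\}$. Let $a_i$ and $b_i$ be pure children of $p_i$ and $q_i$ respectively, and put $S=\{c,b_1,b_2\}$ and $T=\{d,a_1,a_2\}$. The paths $c\leftarrow p_i\to a_i$ and $b_i\leftarrow q_i\to d$ force $r(S,T)=4$. However,
\[
\mathbb{E}[t\mid s]=\big(\mathbb{E}[d\mid b_1,b_2],\ \mathbb{E}[a_1\mid c],\ \mathbb{E}[a_2\mid c]\big),
\]
so $j(S,T)\le2$. Theorem~\ref{thm:dist} shows that identifiability is unaffected.

\end{document}
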